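# How Many Strings Can Be Reconstructed from Their Traces with Certainty?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of deletion-channel traces is *Levenshtein sufficient* if the source is the only string of its length that could have produced them. Strings with long periodic stretches are known to need very many traces for this. We ask how many strings need few. Fix an alphabet size $k\ge2$ and a deletion probability $0<p<1-1/k$. For any number of traces that is both $\omega(\log n)$ and $e^{o(n)}$, we show that $e^{C(p)n+o(n)}$ strings of length $n$ have sufficient traces with probability at least $1/2$. Here $C(p)$ is the entropy of the Kac–Baker spin chain under an explicit energy constraint. For binary strings, $C(p)$ equals $\log 2$ exactly when $p\le1/3$, and it is positive for every $p<1/2$. Each rate below $C(p)$ is achieved with $O(\log n)$ traces, which is the optimal order. We also show that the easiest binary string needs $(4p(1-p))^{-n/2+o(n)}$ traces when $p>1/2$, and between $e^{\Omega(n^{1/3})}$ and $e^{o(n)}$ traces when $p=1/2$.

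## I. Introduction

Trace reconstruction [1], [2] asks for an unknown string $s$ of length $n$, given $T$ independent outputs of a channel that deletes each letter with probability $p$. The answer is usually allowed to be wrong with small probability. In that setting, $\exp(O(\log^{1/3}n))$ traces suffice for a random binary string [3]. Quasipolynomially many suffice for every binary string [4], while polynomially many do not [5].

Mazooji and Shomorony [6] returned to Levenshtein's requirement that the answer be certain. They defined the *Levenshtein difficulty* $\mathcal D(s,T)$ as the probability that a second string of length $n$ is consistent with all $T$ traces. They proved that the difficulty can vanish only for exponentially large $T$ if $s$ contains linearly many consecutive copies of a fixed word. For strings with a fixed number of long runs, they found the exact exponent. Their upper bounds are all exponential in $n$, and they observe that $0^n$ is the hardest string.

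We study the other end of this scale. **How many strings are easy, and how easy is the easiest one?** The first question asks for a capacity. It differs from coded trace reconstruction [7], [8], where the decoder knows a codebook and may err. Here the traces must exclude every other string, including those outside the family being counted.

We determine this capacity for every alphabet size $k$ and every $p<1-1/k$. There is a simple obstruction: $s$ is hard if its traces typically fit, with room to spare, into a cyclic string of length $n$, such as $0101\cdots$. Avoiding the obstruction forces the traces to have many equal neighbors. The expected number of equal neighbors is exactly the energy of $s$ in the spin chain of Kac [9] and Baker [10]. Our main result is that no other obstruction costs any rate, whether the number of traces is barely superlogarithmic or barely subexponential.

The proof has three main steps.

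1. We approximate the Kac–Baker measure by a reversible hidden Markov source. For such a source, no fixed string absorbs a trace at a higher rate than a cyclic string does.
2. We rule out candidates tailored to $s$, using a potential function on the ranks of several traces.
3. We show that every false candidate can be refuted on one interval of $s$. This brings the number of traces down to $O(\log n)$.

The closest precedents for the first step come from DNA synthesis. Cyclic strings are known to be optimal supersequences for uniform and run-length-limited sources [11], [12], and their subsequences were counted in [13]. Those sources do not favor repeated letters, whereas ours must, so we need a different argument. We also adapt the greedy-matching analysis of Mitzenmacher [14] and Peres and Zhai [15]. The idea of forbidding self-matchings comes from synchronization strings [16]. Our count of strings that avoid forbidden substrings follows the inductive method of [17], [18].

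## II. Preliminaries

Fix $\Sigma=\{0,\dots,k-1\}$ with $k\ge2$, fix $0<p<1$, and put $q=1-p$. Logarithms are natural, and $[n]=\{1,\dots,n\}$. We write $u\preceq v$ if $u$ is a subsequence of $v$, and $\mathrm{LCS}(u,v)$ for the length of a longest common subsequence. The substring of $s$ on an interval $I$ is $s_I$.

A *retention set* $S$ contains each position independently with probability $q$. The *trace* $t$ lists the letters of $s$ at the positions in $S$. The part of $t$ that comes from an interval $I$ is $t_I$.

**Definition 1 ([6]).** Traces of $s\in\Sigma^n$ are *Levenshtein sufficient* if $s$ is their only common supersequence in $\Sigma^n$. The difficulty $\mathcal D(s,T)$ is the probability that $T$ independent traces are not sufficient.

Let $\delta(s)=\min_{x\in\Sigma^n\setminus\{s\}}\Pr(t\not\preceq x)$. Union bounds over the traces and over $x$ give

$$1-T\delta(s)\le \mathcal D(s,T)\le k^n e^{-T\delta(s)}.\tag{1}$$

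We use the inequalities of McDiarmid and Harris, and the following standard form of the Chernoff bound. Suppose the increments of an adapted process have uniformly exponential conditional tails. Then, for fixed $\epsilon>0$, the sum of $M$ increments exceeds the sum of their conditional means by $\epsilon M$ with probability $e^{-\Omega(M)}$.

## III. Main Results

**Definition 2.** The *energy* of $s\in\Sigma^n$ is
$$H(s)=\sum_{i<j}q^2p^{\,j-i-1}\,\mathbf 1[s_i=s_j].$$
Put $h^*=2/k-q$, and define
$$\psi(\beta)=\lim_{n\to\infty}\frac1n\log\sum_{s\in\Sigma^n}e^{\beta H(s)},\qquad C(p)=\inf_{\beta\ge0}\big(\psi(\beta)-\beta h^*\big).$$

Thus $H(s)$ is the expected number of equal adjacent pairs in a trace. Since $0\le H(uv)-H(u)-H(v)\le1$, the limit exists, and its $n$th term is within $|\beta|/n$ of it. For $k=2$, $\psi$ is the pressure of the Kac–Baker chain, an Ising chain with exponentially decaying interaction. For larger $k$ it is the pressure of the Potts analogue.

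**Theorem 1.** *Let $p<1-1/k$ and $0<\varepsilon<1$. If $T_n/\log n\to\infty$ and $\log T_n=o(n)$, then*
$$\lim_{n\to\infty}\frac1n\log\big|\{s\in\Sigma^n:\mathcal D(s,T_n)\le\varepsilon\}\big|=C(p).$$
*Moreover, $C(p)=\log k$ if $p\le\frac{k-1}{k+1}$, and $0<C(p)<\log k$ if $\frac{k-1}{k+1}<p<1-\frac1k$.*

The two thresholds are $1/3$ and $1/2$ for binary strings. They are $3/5$ and $3/4$ for the DNA alphabet. The lower bound on the count comes from a stronger statement.

**Theorem 2.** *Let $p<1-1/k$ and $0<R<C(p)$. There is $c>0$ such that, for all large $n$, at least $e^{Rn}$ strings $s\in\Sigma^n$ satisfy*
$$\mathcal D(s,T)\le 2n^2e^{-cT}\quad\text{for every }T.$$

Now let $T_{\min}(n)$ be the least $T$ for which some $s\in\Sigma^n$ has $\mathcal D(s,T)\le1/2$. Write $\mathrm{kl}(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$.

**Theorem 3.** *For fixed $k$ and $p$, as $n\to\infty$:*

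1. *If $p<1-1/k$, then $T_{\min}(n)=\Theta(\log n)$.*
2. *If $p=1-1/k$, then $e^{\Omega(n^{1/3})}\le T_{\min}(n)\le e^{o(n)}$.*
3. *If $p>1-1/k$, then $T_{\min}(n)=\exp\big(n\,\mathrm{kl}(1/k\,\|\,q)+o(n)\big)$.*

For $k=2$, the last expression is $(4pq)^{-n/2+o(n)}$. By comparison, the hardest string $0^n$ needs $\Theta(q^{-n})$ traces.

## IV. Concluding Remarks

For $p<1-1/k$, the growth rate of the set of easy strings is decided by one statistic, the expected number of equal neighbors in a trace. This is a statement about rates. It does not say that every string of high energy is easy, and our easy strings are not explicit.

Theorem 3 also bears on the algorithmic goal of [6]. An algorithm is *Levenshtein efficient* if its error vanishes whenever the difficulty does. For binary strings and $p\ge1/2$, vanishing difficulty forces $T\ge e^{\Omega(n^{1/3})}$. In that range, the method of [4], amplified by a majority vote, is therefore Levenshtein efficient for every sequence of strings.

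We leave open the order of $\log T_{\min}(n)$ at $p=1-1/k$, and the number of strings that are easy when $T=e^{cn}$ for a fixed $c>0$.

## V. Proof of Main Results

### A. The obstruction

**Lemma 1.** *If $\Gamma=h^*n-H(s)-1$ is positive, then $\delta(s)\le e^{-\Gamma^2/(2n)}$.*

*Proof.* Consider the two infinite cyclic strings $x^\pm_j=\pm j \bmod k$. Let $c^\pm(t)$ be the length of the shortest prefix of $x^\pm$ that contains $t$ as a subsequence.

A letter of $t$ that equals its predecessor costs $k$ positions in each string. A letter that differs from its predecessor costs $k$ in the two strings together. The first letter costs at most $2k$ in total. Hence one of the two signs satisfies
$$\mathbb E\,c^\pm(t)\le \tfrac k2\,(qn+H(s)+1)=n-k\Gamma/2.$$
Changing whether one position is retained changes $c^\pm$ by at most $k$. McDiarmid's inequality gives $\Pr(c^\pm(t)\ge n)\le e^{-\Gamma^2/(2n)}$. Take $x$ to be the first $n-1$ letters of this cyclic string, followed by a letter other than $s_n$. ∎

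We also need some facts about $\psi$. On a full shift, the pressure of $\beta f$ is real analytic in $\beta$ whenever $f$ is Hölder continuous [19, Ch. 5]. Up to $O(1)$, $H$ is the ergodic sum of the Hölder function $\sum_{d\ge1}q^2p^{d-1}\mathbf 1[s_0=s_d]$. So the convex function $\psi$ is analytic. Directly from its definition,
$$\psi(0)=\log k,\qquad \psi'(0)=q/k,\qquad \beta q\le\psi(\beta)\le\log k+\beta q\quad(\beta\ge0).$$
Hence $\psi'$ increases strictly from $q/k$ to $q$ on $[0,\infty)$.

Suppose $p<1-1/k$, which means $h^*<q$. Then the infimum defining $C(p)$ is attained at a finite $\beta^*$, and

$$C(p)=\psi(\beta^*)-\beta^*\psi'(\beta^*),\qquad \psi'(\beta)>h^*\ \text{ for all }\beta>\beta^*.\tag{2}$$

If $p\le\frac{k-1}{k+1}$, then $h^*\le q/k$, so $\beta^*=0$ and $C(p)=\log k$. Otherwise $\beta^*>0$, and $\log k>C(p)\ge\beta^*(q-h^*)>0$. This proves the last sentence of Theorem 1.

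### B. Constructing easy strings

Assume $p<1-1/k$ in this subsection. Lemma 2 is proved in the Appendix, and Lemmas 3–7 in Section VI.

**Definition 3.** A *reversible source* is a process $s_i=\lambda(\xi_i)$ with the following properties. The sequence $(\xi_i)_{i\in\mathbb Z}$ is a stationary reversible Markov chain on a finite set, with all transition probabilities positive. The law of $(s_i)$ is invariant under permutations of $\Sigma$. The *energy* of the source is
$$h=\sum_{d\ge1}q^2p^{d-1}\Pr(s_0=s_d)=\lim_{n\to\infty}\tfrac1n\,\mathbb E H(s_{[n]}).$$

Because the transition probabilities are positive, conditioning on the past $(\xi_i)_{i\le0}$ changes the probability of an event about the future by at most a constant factor.

**Lemma 2.** *For every $R'<C(p)$ there are a reversible source with $h>h^*$ and a constant $b>0$ with the following property. For large $n$, the strings in $\Sigma^n$ whose probability exceeds $e^{-R'n}$ have total probability at most $e^{-bn}$.*

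Fix a reversible source with $h>h^*$. Constants may depend on it. In the next two lemmas, probabilities are over both the source and $S$, and the bounds hold conditionally on any past.

**Lemma 3.** *There are $\eta\in(0,1/2)$ and $c_0>0$ such that, for all large $L$ and all $z\in\Sigma^L$,*
$$\Pr(t_{[\ell]}\preceq z)\le e^{-2c_0L},\qquad\text{where }\ell=\lfloor(1-\eta)L\rfloor.$$

**Definition 4.** Let $v\in\Sigma^m$. A set $S\subseteq[m]$ *slides left* in $v$ if there is a strictly increasing map $\phi:S\to[m]$ with $\phi(i)<i$ and $v_{\phi(i)}=v_i$ for all $i\in S$. Sliding right is defined with $\phi(i)>i$. The set is *$\theta$-loose* if it slides left or right after the removal of at most $\theta m$ elements.

A subset of a $\theta$-loose set is $\theta$-loose.

**Lemma 4.** *There are $\theta_0,c_1>0$ such that, for all large $m$, the set $S\cap[m]$ is $\theta_0$-loose in $s_{[m]}$ with probability at most $e^{-2c_1m}$.*

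Now let $L$ be a large constant, let $\ell$ be as in Lemma 3, and put
$$K=\lceil(3+\log k)/c_0\rceil,\qquad \theta=L^{-1},\qquad \zeta=L^{-3},\qquad \tau=\zeta^{K+2}.$$
Note that $K$ does not depend on $L$.

A word $z$ with $|z|\le L$ *serves* a position $y\in\{0,\dots,m-\ell\}$ of $v\in\Sigma^m$ if a trace of $v_{(y,y+\ell]}$ is a subsequence of $z$ with probability greater than $e^{-c_0L}$.

**Definition 5.** A nonempty string $v\in\Sigma^m$ is *forbidden* if at least one of the following holds.

- **(F1)** We have $m\ge L$, and a retention set is $\theta$-loose in $v$ with probability greater than $e^{-c_1m}$.
- **(F2)** There is an array of positions of $v$ with $\lceil\tau m\rceil$ rows and $K$ columns such that every column is increasing, any two entries differ by at least $\ell$, and for each row some single word serves all its entries.

**Lemma 5.** *For all large $L$ and every $n$, the source string $s_{[n]}$ has no forbidden substring with probability at least $(1-\tau)^n$.*

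Call $w$ a *rival* of a nonempty string $v$ if $|w|\le|v|$ and $\mathrm{LCS}(v,w)\le(1-\theta/10)|v|$.

**Lemma 6.** *For every large $L$ there are $c_2>0$ and $m_0$ with the following property. If $v$ has length $m\ge m_0$ and is not forbidden, and $w$ is a rival of $v$, then a trace of $v$ is a subsequence of $w$ with probability at most $e^{-c_2m}$.*

Given $s\in\Sigma^n$, call $i\in S$ an *anchor* of $S$ if there is no interval $I\subseteq[n]$, with first or last element $i$, for which $S\cap I$ is $\theta$-loose in $s_I$. The positions $0$ and $n+1$ count as anchors of every $S$.

**Lemma 7.** *Let $x\ne s$ be strings in $\Sigma^n$. There are a nonempty interval $I=(i,i')\subseteq[n]$ and a rival $w$ of $s_I$ with the following property. If $i$ and $i'$ are anchors of $S$ and $t\preceq x$, then $t_I\preceq w$.*

### C. Proofs of the theorems

*Proof of Theorem 2.* Choose $R'\in(R,C(p))$ and take the source from Lemma 2. Choose $L$ large enough for the lemmas, and so that $-\log(1-\tau)<\min(b,R'-R)$. By Lemmas 2 and 5, for large $n$ the number of strings with no forbidden substring is at least
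$$\big((1-\tau)^n-e^{-bn}\big)e^{R'n}\ge e^{Rn}.$$
Fix one such string $s$.

Consider a position $i\in[n]$. Suppose all positions within distance $L$ of $i$ are retained. Then $S$ is not $\theta$-loose on any interval of length less than $L$ that starts or ends at $i$: no removal is allowed, and a full interval cannot slide. Since (F1) fails for every substring, $S$ is $\theta$-loose on one of the longer intervals with probability at most $2\sum_{m\ge L}e^{-c_1m}\le1/2$.

The favorable events are increasing in $S$. By Harris's inequality, $i$ is an anchor with probability at least $q^{2L+1}/2$. Likewise, any two given positions are both anchors with probability at least $a=q^{4L+2}/4$.

Call a nonempty interval $I=(i,i')$ *bad* if some rival of $s_I$ contains $t_I$ for every one of the $T$ traces that has anchors at $i$ and $i'$. By Lemma 7, the traces are sufficient if no interval is bad. Let $m=|I|$, and let $m_1\ge m_0$ be a large constant.

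Suppose $m\ge m_1$. Except with probability $e^{-aT/8}$, at least $aT/2$ traces have both anchors. By Lemma 6, the probability that some rival contains $t_I$ for at least $aT/2$ of the traces is at most
$$k^{m+1}\,2^T\,e^{-c_2maT/2}.$$
This is at most $e^{-T}$ once $m_1$ and $T$ exceed suitable constants.

Suppose $m<m_1$. With probability at least $aq^{m_1}$, a trace has both anchors and retains all of $I$. No rival contains $s_I$. So $I$ is bad with probability at most $(1-aq^{m_1})^T$.

Summing over at most $n^2$ intervals proves the bound for $T$ above a constant. For smaller $T$, the bound exceeds $1$ when $n$ is large. ∎

*Proof of Theorem 1.* Theorem 2 shows that the lower limit is at least $C(p)$.

Conversely, suppose $\mathcal D(s,T_n)\le\varepsilon$. Then (1) gives $\delta(s)\ge(1-\varepsilon)/T_n=e^{-o(n)}$. Lemma 1 gives $H(s)\ge h^*n-o(n)$, uniformly in $s$. For each $\beta\ge0$, the number of such strings is at most
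$$e^{-\beta h^*n+o(n)}\sum_se^{\beta H(s)}=e^{(\psi(\beta)-\beta h^*)n+o(n)}.$$
Take the infimum over $\beta$. ∎

*Proof of Theorem 3.* If a position is deleted in every trace, its letter can be changed without contradicting any trace. Hence $\mathcal D(s,T)\ge1-(1-p^T)^n$, and $T_{\min}(n)\ge\log n/\log(1/p)$. Together with Theorem 2, this proves part 1.

Next let $q=1/k$, so that $h^*=q$. A string with $r$ runs has $H(s)\le qn-q^2(r-1)$. If $r\ge n^{2/3}$, Lemma 1 gives $\delta(s)\le e^{-\Omega(n^{1/3})}$. Otherwise some run has length at least $n^{1/3}$. As in [6, Lemma 1], changing the first letter of this run gives a string that contains every trace with a deletion in the run. Thus $\delta(s)\le q^{n^{1/3}}$.

If $q<1/k$, note that every trace shorter than $n/k$ fits into the first $n-1$ letters of a cyclic string. Therefore $\delta(s)\le e^{-n\,\mathrm{kl}(1/k\|q)}$ for every $s$. By (1), the lower bounds in parts 2 and 3 follow.

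For the upper bounds, fix $q'\in(1/k,1)$. By Theorem 2 and (1), some string $s$ has $\delta(s)=\Omega(1/\log n)$ at retention probability $q'$. For any $x\ne s$, consider the sets $S$ of size $q'n\pm n^{2/3}$ whose trace is not a subsequence of $x$. They have total probability $\Omega(1/\log n)$ under $q'$. Replacing $q'$ by $q$ multiplies the probability of each by $e^{-n\,\mathrm{kl}(q'\|q)+o(n)}$. Now (1) gives $T_{\min}(n)\le e^{n\,\mathrm{kl}(q'\|q)+o(n)}$. Let $q'$ decrease to $1/k$. ∎

## VI. Proof of Lemmas 3–7

### A. Proof of Lemma 3

Let $P$ be the transition matrix of $(\xi_i)$, and $\pi$ its stationary law. Inner products are taken in $L^2(\pi)$. The states at retained positions form a Markov chain with matrix
$$Q=\sum_{d\ge1}qp^{d-1}P^d.$$
This matrix is self-adjoint and has positive entries. So $I+Q$ is positive semidefinite, and $I-Q$ has an inverse $G$ on the functions of mean zero. Put $\|f\|_+^2=\langle f,(I+Q)f\rangle$. If $\mathbf 1_a$ is the indicator of the states with label $a$, symmetry of the source gives

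$$\|\mathbf 1_a\|_+^2=\frac{1+h/q}{k}.\tag{3}$$

Read a word $z_1\cdots z_J$ while keeping a pointer at the first unmatched letter of the infinite trace. The pointer moves to the next trace letter exactly when its letter equals the letter being read.

Start from any law for the hidden state at the pointer. Let $\rho_j$ be the density of that state with respect to $\pi$ after $j$ letters, and put $f_j=\rho_{j-1}\mathbf 1_{z_j}$. By reversibility,
$$\rho_j=\rho_{j-1}-(I-Q)f_j.$$
The expected number of moves is $A=\sum_j\langle f_j,1\rangle$.

The quantity $U_j=\langle\rho_j-1,G(\rho_j-1)\rangle$ is bounded uniformly. Since $\langle\rho_{j-1},f_j\rangle=\langle f_j,f_j\rangle$,
$$U_j-U_{j-1}=-2\langle\rho_{j-1}-1,f_j\rangle+\langle f_j,(I-Q)f_j\rangle=2\langle f_j,1\rangle-\|f_j\|_+^2.$$
Summing gives $\sum_j\|f_j\|_+^2=2A+O(1)$.

The function $F=\sum_jf_j$ has mean $A$ and satisfies $(I-Q)F=\rho_0-\rho_J$. Hence $F=A+O(1)$ pointwise. Also $F\mathbf 1_a=\sum_{j:z_j=a}f_j$. By (3), the triangle inequality and Cauchy–Schwarz,
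$$A\sqrt{k(1+h/q)}-O(1)\le\sum_a\|F\mathbf 1_a\|_+\le\sum_j\|f_j\|_+\le\sqrt{J\,(2A+O(1))}.$$

Each move advances the pointer in $s$ by a fresh geometric gap of mean $1/q$. Its expected advance is therefore
$$\frac Aq\le\Big(\frac{2}{k(q+h)}+o(1)\Big)J,$$
uniformly in the word and the starting law. Since $h>h^*$, we have $2/(k(q+h))<1$. So we can fix $\eta\in(0,1/2)$ and $J$ for which the expected advance is at most $(1-2\eta)J$.

Cut $z\in\Sigma^L$ into pieces of length $J$, padding the last piece. The advance during one piece is at most a sum of $J$ geometric variables, and the initial position of the pointer is geometric. The event $t_{[\ell]}\preceq z$ requires the pointer to pass $\ell$. By the Chernoff bound, this has probability $e^{-\Omega(L)}$. ∎

### B. Proof of Lemma 4

Let $g_i$ be the length of the shortest prefix of $s$ that contains $t_{[i]}$, and let $u_i=i-g_i\ge0$. We always have $u_{i+1}\le u_i+1$. If $S\cap[m]$ slides left, then $u_i\ge1$ for all $i\in[m]$. We first show that the first $i\ge1$ with $u_i=0$ has an exponential tail.

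Fix a large $J$, and condition on the source and on $S$ up to position $i$.

- Suppose $u_i\ge J$. The word $s_{(g_i,g_i+J]}$ is then already known. By Lemma 3, over the next $\lfloor(1-\eta)J\rfloor$ positions, $u$ falls by at least $\eta J$ with probability at least $1-e^{-2c_0J}$. Otherwise it rises by at most $J$.
- Suppose $1\le u_i<J$. The letter $s_{g_i+1}$ is then known. With probability bounded below, position $i+1$ is retained and carries a different letter. In that case $u_{i+1}\le u_i-1$.

By the first case and the Chernoff bound, the time needed to go from any value at most $2J$ to a value below $J$ has a uniformly exponential tail. By the second case, $u$ then reaches $0$ within $J$ more positions with probability bounded below. If it does not, its value is again at most $2J$.

The hitting time is thus dominated by a geometric sum of variables with uniformly exponential tails. So $S\cap[m]$ slides left with probability $O(e^{-cm})$ for some $c>0$.

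For a fixed set $B$, the set $S\setminus B$ has the law of $S$ conditioned on $S\cap B=\emptyset$. The probability of sliding left after at most $\theta_0m$ removals is therefore at most
$$O(e^{-cm})\sum_{j\le\theta_0m}\binom mj p^{-j}.$$
This is exponentially small if $\theta_0$ is small. Reversibility gives the same bound for sliding right. Conditioning on the past costs only a constant factor. ∎

### C. Proof of Lemma 5

Let $\pi_m$ be the largest probability, given any past, that the next $m$ letters form a forbidden string. Since $\theta\le\theta_0$ for large $L$, Lemma 4 and Markov's inequality bound the contribution of (F1) by $e^{-c_1m}\mathbf 1[m\ge L]$.

For (F2), put $r=\lceil\tau m\rceil$. There are at most $\binom mr^K\le(e/\tau)^{Kr}$ arrays. Lengthening a word preserves serving, so it suffices to consider $k^{Lr}$ choices of serving words.

By Lemma 3 and Markov's inequality, a given word serves a given position $y$ with probability at most $e^{-c_0L}$, conditionally on the source up to $y$. The $Kr$ blocks of an array are disjoint, so we can expose them from left to right. For large $L$, the contribution of (F2) is at most
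$$\big((e/\tau)^Kk^Le^{-c_0KL}\big)^r\le e^{-2Lr}\le e^{-L-L\tau m}.$$
Here we used that $1/\tau$ is a fixed power of $L$. For the same reason, when $L$ is large,

$$\sum_{m\ge1}\pi_m(1-\tau)^{-m}\le O(e^{-c_1L/2})+e^{-L}/\tau\le\tau.\tag{4}$$

Let $a_n$ be the probability that $s_{[n]}$ has no forbidden substring, with $a_0=1$. If a forbidden substring first appears at position $n$, it is a suffix, and the prefix before it has no forbidden substring. Hence
$$a_n\ge a_{n-1}-\sum_{m=1}^n\pi_ma_{n-m}.$$
Assume inductively that $a_j\ge(1-\tau)a_{j-1}$ for all $j<n$. Then $a_{n-m}\le(1-\tau)^{-m}a_{n-1}$, and (4) gives $a_n\ge(1-\tau)a_{n-1}$. ∎

### D. Proof of Lemma 6

A rival may be tailored to $v$, so Lemma 3 does not apply directly. We match many traces against it at once. If they spread out, the absence of (F2) stops the rival from serving them all. If they gather at a few positions, those with no recent deletions advance slowly, and we give those traces most of the weight.

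**Step 1: a Markov chain.** Put $M=\lceil m/L\rceil$. Cut $w$ into $M$ consecutive words $z_1,\dots,z_M$ of length at most $L$, some possibly empty.

A *walker* starts at $Y_0=0$. At step $j$, from $Y_{j-1}=y$, it draws a fresh retention set on the positive integers and moves to

$$Y_j=\max\Big(y+\ell,\ \max\{i\le m:t_{(y,i]}\preceq z_j\}\Big).\tag{5}$$

Here $t$ is the resulting trace of $v$, and $t_{(y,i]}$ is empty if $i\le y$. We claim that

$$\Pr(t\preceq w)\le\Pr(Y_M\ge m).\tag{6}$$

For a single trace, let $X_0=0$, and let $X_j$ be the largest $i\le m$ with $t_{[i]}\preceq z_1\cdots z_j$. Then $X_j$ is the inner maximum in (5) with $y=X_{j-1}$. The history up to step $j-1$ reveals nothing beyond position $y+1$, and it can only force that position to be retained. Resampling that position cannot decrease $X_j$. For a fixed retention set, (5) is nondecreasing in $y$. By induction, $Y_j$ stochastically dominates $X_j$, which proves (6).

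**Step 2: one move.** Let $\Delta=Y_j-y$. It is at most the distance from $y$ to the $(L+1)$st retained position after $y$. That distance has mean $(L+1)/q$ and second moment $O(L^2)$.

Call $y$ *exact* at step $j$ if $y+L\le m$ and $z_j=v_{(y,y+L]}$. Call the move *clean* if $y+1,\dots,y+L+1$ are all retained. This has probability $\gamma=q^{L+1}$. We have three estimates.

- **(a)** A clean move has $\Delta\le L-1+\mathbf 1[y\text{ is exact}]$.
- **(b)** Given that the move is not clean, the mean of $\Delta$ is at most $D=(L+1)/(pq)$.
- **(c)** If $z_j$ does not serve $y$, then $\Delta=\ell$ except with probability at most $e^{-c_0L}$. By Cauchy–Schwarz, $\mathbb E\Delta\le\ell+O(Le^{-c_0L/2})\le L-1$ for large $L$.

**Step 3: the potential.** Run $N$ independent walkers, and write their sorted positions as $Y_j^{(1)}\le\dots\le Y_j^{(N)}$. Put
$$\sigma=\sum_{r=1}^N\frac1r,\qquad \omega_r=\frac1{\sigma r},\qquad \Phi_j=\sum_{r=1}^N\omega_rY_j^{(r)},\qquad \kappa=\frac{\log(1/\gamma)}{\sigma}.$$
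Choose the constant $N$ so large that $2K\ell\kappa\le\zeta$.

Let $W_j(y)$ be the total weight of the ranks located at $y$ just before step $j$. Define
$$E_j=\sum_{y\text{ exact at step }j}W_j(y),\qquad V_j=\sum_{y\text{ served by }z_j}\min(W_j(y),\kappa).$$
We claim that

$$\mathbb E[\Phi_j-\Phi_{j-1}\mid\text{past}]\le L-1+E_j+DV_j.\tag{7}$$

The weights decrease with the rank. So $\Phi_j$ is the smallest weighted sum of positions over all assignments of the weights to the walkers, and any particular assignment bounds it from above.

Walkers that start at an unserved position keep their weights, and (c) applies to them. Among the $b$ walkers at a served position $y$, we redistribute their weights so that those making clean moves get the largest ones. Within the clean and unclean groups we use a fixed order.

If $B\sim\mathrm{Bin}(b,\gamma)$ of these moves are clean, the others receive total weight at most $\sigma^{-1}\sum_{r=B+1}^b1/r$. The identity $\sum_{r\le B}1/r=\int_0^1(1-(1-u)^B)\,du/u$ gives
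$$\mathbb E\sum_{r=B+1}^b\frac1r=\int_\gamma^1\frac{1-(1-u)^b}{u}\,du\le\log\frac1\gamma.$$
Thus the expected weight on the unclean moves from $y$ is at most $\min(W_j(y),\kappa)$. The assignment depends only on which moves are clean, so (a) and (b) give (7).

**Step 4: two bounds that hold for every outcome.** First,

$$\sum_{j=1}^ME_j\le(1-\theta/10)M.\tag{8}$$

To see this, suppose $Y^{(r)}_{j-1}=y$ is exact at step $j$. Every walker at or beyond $y$ then moves to at least $y+L$, so $Y_j^{(r)}\ge y+L$. The exact steps of a fixed rank therefore give a common subsequence of $v$ and $w$ with $L$ letters per step. Since $w$ is a rival, that rank has at most $(1-\theta/10)M$ exact steps. Averaging over ranks with the weights $\omega_r$ proves (8).

Second,

$$\sum_{j=1}^MV_j\le3\zeta M.\tag{9}$$

Since $V_j\le1$, it suffices to show that at most $\zeta M$ steps have $V_j>2\zeta$. At such a step, sample $K$ ranks independently with probabilities $\omega_r$. Given the earlier samples, the next one is at a served position at distance at least $\ell$ from all of them with probability at least $V_j-2K\ell\kappa\ge\zeta$. So, with probability at least $\zeta^K$, all $K$ positions are served by $z_j$ and are pairwise at least $\ell$ apart.

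Suppose there were more than $\zeta M$ such steps. Then one fixed $K$-tuple of ranks would have this property at $\zeta^{K+1}M$ or more steps. Write its positions at those steps as the rows of an array.

By (5), each column increases by at least $\ell$ from one row to the next. An entry is therefore at distance less than $\ell$ from at most two entries of each other column. Choosing rows greedily, we can keep a fraction $1/(2K^2)$ of them so that all entries are pairwise at least $\ell$ apart. For large $L$, this leaves at least
$$\frac{\zeta^{K+1}m}{2K^2L}\ge\tau m$$
rows. Then $v$ satisfies (F2), a contradiction. This proves (9).

**Step 5: conclusion.** We have $\theta=1/L$ and $D\zeta=O(L^{-2})$. By (7)–(9), for large $L$ the conditional means of the increments of $\Phi$ sum to at most $ML-M/(20L)$.

If all $N$ walkers reach $m$, then $\Phi_M\ge m>ML-L$. Each increment of $\Phi$ lies between $0$ and the largest of the $N$ moves, so the increments have uniformly exponential tails. For large $m$, the Chernoff bound gives $\Pr(Y_M\ge m)^N\le e^{-cM}$, with $c>0$ independent of $v$, $w$ and $m$. Take $N$th roots and use (6). ∎

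### E. Proof of Lemma 7

Fix a longest common subsequence of $s$ and $x$. Represent it by an increasing map $\mu$ from a set $A\subseteq[n]$ of positions of $s$ to positions of $x$. Extend it to $A^+=A\cup\{0,n+1\}$ by $\mu(0)=0$ and $\mu(n+1)=n+1$.

For $a<b$ in $A^+$, let $d(a,b)$ be the number of unmatched positions of $s$ in $(a,b)$, plus the number of unmatched positions of $x$ in $(\mu(a),\mu(b))$. This quantity is additive over adjacent intervals. Call $[a,b]$ *heavy* if $d(a,b)>\theta(b-a)$. Call $i\in A$ *free* if it is not an endpoint of a heavy interval. We also declare $0$ and $n+1$ free.

**Choosing the interval.** The free points cut $s$ and $x$ into corresponding segments. Segments with $d=0$ are identical. Since $x\ne s$ and $|x|=|s|$, there are consecutive free points $i<i'$ with $d=d(i,i')>0$ for which $w=x_{(\mu(i),\mu(i'))}$ is no longer than $I=(i,i')$. At least $d/2$ positions of $I$ are then unmatched. In particular, $I$ is nonempty.

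Every $j\in A\cap I$ is an endpoint of a heavy interval, and this interval can be taken inside $[i,i']$. Indeed, if $[j,b]$ is heavy and $b>i'$, then $[i',b]$ is not heavy, so $[j,i']$ is heavy. The left side is symmetric.

Take a minimal family of these intervals that covers $A\cap I$. No point lies in three of them, so their lengths sum to at most $2d/\theta$. They contain at most $4d/\theta$ integers. Hence
$$|I|\le d+4d/\theta\le5d/\theta,$$
and at least $\theta|I|/10$ positions of $I$ are unmatched. By maximality of $\mu$, we have $\mathrm{LCS}(s_I,w)=|A\cap I|$. So $w$ is a rival of $s_I$.

**Pinning the trace.** Let $f:S\to[n]$ be an embedding of $t$ in $x$, and put $f(0)=0$. It remains to show that $f(u)=\mu(u)$ whenever $u\in A$ is both free and an anchor. Applied to those of $i,i'$ that lie in $[n]$, this gives $t_I\preceq w$.

Suppose $f(u)<\mu(u)$. For a position $j$, let $j^-$ be the largest element of $A^+$ that is at most $j$. Let $a$ be the largest element of $S\cup\{0\}$ below $u$ with $f(a)\ge\mu(a^-)$. Every $j\in S\cap(a,u]$ satisfies
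$$\mu(a^-)<f(j)<\mu(j^-)\le\mu(u).$$

If $f(j)$ is a matched position of $x$, put $\phi(j)=\mu^{-1}(f(j))$. Then $a<\phi(j)<j$ and $s_{\phi(j)}=s_j$, and $\phi$ is strictly increasing.

The remaining $j$ are sent by $f$ to distinct unmatched positions of $x$. All positions of $s$ in $(a^-,a]$ are unmatched, and $u$ is free. So the number of remaining $j$ is at most
$$d(a^-,u)-(a-a^-)\le\theta(u-a^-)-(a-a^-)\le\theta(u-a).$$
Thus $S\cap(a,u]$ is $\theta$-loose in $s_{(a,u]}$, which contradicts that $u$ is an anchor. Reversing both strings rules out $f(u)>\mu(u)$. ∎

## References

[1] V. I. Levenshtein, "Efficient reconstruction of sequences," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[2] T. Batu, S. Kannan, S. Khanna, and A. McGregor, "Reconstructing strings from random traces," *SODA*, 2004.

[3] N. Holden, R. Pemantle, Y. Peres, and A. Zhai, "Subpolynomial trace reconstruction for random strings and arbitrary deletion probability," arXiv:1801.04783.

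[4] A. Burudgunte, P. Valiant, and H. Wang, "Quasipolynomial trace reconstruction," arXiv:2607.04073.

[5] OpenAI, "Quantitative lower bounds for trace reconstruction," preprint, github.com/openai/math, 2026.

[6] K. Mazooji and I. Shomorony, "An instance-based approach to the trace reconstruction problem," arXiv:2401.14277.

[7] M. Cheraghchi, R. Gabrys, O. Milenkovic, and J. Ribeiro, "Coded trace reconstruction," arXiv:1903.09992.

[8] J. Brakensiek, R. Li, and B. Spang, "Coded trace reconstruction in a constant number of traces," arXiv:1908.03996.

[9] M. Kac, "On the partition function of a one-dimensional gas," *Phys. Fluids*, vol. 2, 1959.

[10] G. A. Baker, Jr., "One-dimensional order-disorder model which approaches a second-order phase transition," *Phys. Rev.*, vol. 122, 1961.

[11] K. Makarychev, M. Z. Rácz, C. Rashtchian, and S. Yekhanin, "Batch optimization for DNA synthesis," arXiv:2011.14532.

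[12] O. Elishco and W. Huleihel, "Optimal reference for DNA synthesis," arXiv:2204.07013.

[13] A. Lenz, Y. Liu, C. Rashtchian, P. H. Siegel, A. Wachter-Zeh, and E. Yaakobi, "Coding for efficient DNA synthesis," *ISIT*, 2020.

[14] M. Mitzenmacher, "A survey of results for deletion channels and related synchronization channels," *Probab. Surveys*, vol. 6, 2009.

[15] Y. Peres and A. Zhai, "Average-case reconstruction for the deletion channel: subpolynomially many traces suffice," arXiv:1708.00854.

[16] B. Haeupler and A. Shahrasbi, "Synchronization strings: codes for insertions and deletions approaching the Singleton bound," *STOC*, 2017.

[17] J. S. Miller, "Two notes on subshifts," *Proc. Amer. Math. Soc.*, vol. 140, 2012.

[18] M. Rosenfeld, "Another approach to non-repetitive colorings of graphs of bounded degree," *Electron. J. Combin.*, vol. 27, 2020.

[19] D. Ruelle, *Thermodynamic Formalism*, 2nd ed., Cambridge University Press, 2004.

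## Appendix: Proof of Lemma 2

Kac [9] represents the exponential interaction by a Gaussian Markov field. We use a finite-state version of that idea. Fix $\beta>0$. For every large integer $r$, we construct a reversible source whose law $\nu$ satisfies, uniformly in $s\in\Sigma^n$,

$$\log\nu(s)=\beta H(s)-n\psi(\beta)+O(n/\sqrt r)+O_r(1).\tag{10}$$

### A. Proof of (10)

Let $(\chi_i)$ be the stationary chain on $\Sigma$ with transition matrix $\mathsf M(u,v)=p\,\mathbf 1[u=v]+q/k$. Put $g(u,v)=k\,\mathbf 1[u=v]-1$. For small $a>0$, define
$$W(s)=\mathbb E\prod_{i=1}^n\big(1+a\,g(s_i,\chi_i)\big).$$

Write $(1+m_i(\cdot))/k$ for the law of $\chi_i$ after reweighting by the first $i-1$ factors. Then $m_1=0$, $W(s)=\prod_i(1+a\,m_i(s_i))$, and
$$m_{i+1}(v)=p\left[\frac{(1+m_i(v))(1+a\,g(s_i,v))}{1+a\,m_i(s_i)}-1\right]=p\,m_i(v)+pa\,g(s_i,v)+O(a\|m_i\|_\infty).$$
The error bound uses $\|m_i\|_\infty\le k$.

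Since $p<1$, for small $a$ this recursion first gives $\|m_i\|_\infty=O(a)$. It then gives
$$m_i(v)=a\sum_{j<i}p^{i-j}g(s_j,v)+O(a^2).$$
Consequently,
$$\log W(s)=\frac{a^2kp}{q^2}H(s)-a^2\sum_{j<i}p^{i-j}+O(a^3n).$$
Choose $a^2=\beta q^2/(kpr)$. Then $r\log W(s)$ equals $\beta H(s)+O(n/\sqrt r)$ plus a term that does not depend on $s$.

Take states $\xi=(u,v_1,\dots,v_r)\in\Sigma^{r+1}$, with label $\lambda(\xi)=u$. Define
$$f(\xi)=\prod_{j=1}^r\big(1+a\,g(u,v_j)\big),\qquad \mathsf A(\xi,\xi')=\sqrt{f(\xi)f(\xi')}\,\prod_{j=1}^r\mathsf M(v_j,v_j').$$
The matrix $\mathsf A$ is symmetric and has positive entries. Let $\Lambda$ and $\varphi$ be its Perron eigenvalue and eigenvector. The transition matrix
$$P(\xi,\xi')=\frac{\mathsf A(\xi,\xi')\,\varphi(\xi')}{\Lambda\,\varphi(\xi)}$$
is positive and reversible, with stationary law proportional to $\varphi^2$. Applying one permutation of $\Sigma$ to all coordinates preserves $\mathsf A$, and hence $\varphi$. So this chain defines a reversible source.

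Along a path, the factors $\varphi$ telescope. Summing over the hidden coordinates shows that $\nu(s)$ equals $\Lambda^{-n}W(s)^r$ up to a factor that is bounded above and below in terms of $r$. Normalizing by $\sum_s\nu(s)=1$ gives (10).

### B. Choice of parameters

By (2), we can choose $\beta>\beta^*$ and $\epsilon>0$ such that
$$\psi'(\beta)-\epsilon>h^*,\qquad \psi(\beta)-\beta\psi'(\beta)-(\beta+1)\epsilon>R'.$$
Call $s\in\Sigma^n$ *typical* if $|H(s)/n-\psi'(\beta)|\le\epsilon$.

Since $\psi$ is differentiable at $\beta$, the exponential Markov inequality at parameters close to $\beta$ gives a constant $b>0$ such that, for large $n$,
$$\sum_{s\text{ not typical}}e^{\beta H(s)-n\psi(\beta)}\le e^{-2bn}.$$

Choose $r$ so that the error in (10) is at most $\min(b,\epsilon)\,n$ for large $n$. The strings that are not typical then have total probability at most $e^{-bn}$. Hence the energy of the source is at least $\psi'(\beta)-\epsilon>h^*$. Finally, (10) shows that every typical string has probability at most $e^{-R'n}$. ∎
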